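\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\muh}{\hat\mu}

\title{Tight Trade-offs Between Bits and Samples for\\
Best-Arm Identification Over Bit-Constrained Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner must find the best of $K$ arms with error probability at most
$\delta$. Each arm is observed by its own agent, and every bit that an agent
sends is counted. For gaps $\Delta_j$ with minimum $\Delta$, the ICQ-SE
algorithm of Faizal, Girish, Hanawal and Karamchandani uses
$O(\sum_j\log(2/\Delta_j)+K\log\log(K/\delta))$ bits. We give an algorithm whose
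bit bound does not involve $\delta$ and whose sample bound has no $\log K$
factor. At the price of a factor $\alpha$ in samples, it uses
$O(K+\log(\alpha/\Delta)+\sum_j\log_\alpha(1/\Delta_j))$ bits. We prove a lower
bound that matches this when $\delta\le\Delta$ is small and $\alpha\le1/\Delta$.
We then turn to expected costs as $\delta\to0$. Coming within a factor $1+\eps$
of the optimal unquantized sample complexity for Gaussian arms takes
$\Theta(K\log(1/\eps)+\log(1/\Delta))$ bits, and the leading term as $\eps\to0$
is exactly $K\log_2(1/\eps)$. Hence exact asymptotic optimality is possible with
every diverging bit budget and with no bounded one.
\end{abstract}

\section{Introduction}
In fixed-confidence \emph{best-arm identification} (BAI), a learner samples the
$K$ arms of a \emph{multi-armed bandit} (MAB) until it can name the arm of
largest mean with error probability at most $\delta$ \cite{emm}. When the learner
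sees the rewards, the number of samples needed is well understood in terms of
the gaps $\Delta_j$ between the best mean and the others \cite{kks,lil,gk}.

Faizal, Girish, Hanawal and Karamchandani \cite{icq} study a version in which
each arm belongs to a separate agent, which reports to the learner over a
bit-constrained channel. Their algorithm, ICQ-SE, matches the sample bound of
unquantized Successive Elimination (SE) up to a constant. They ask for a lower
bound on the communication needed to attain a given sample complexity.

\textbf{Motivation.} A battery-powered sensor pays both for measuring and for
transmitting, so a designer needs the rate of exchange between the two. The
guarantee for ICQ-SE does not provide it. Its bit bound diverges as
$\delta\to0$. Its batch growth factor $\alpha$ cannot reduce the order of that
bound, because each message must have more than $\frac12\log_2\alpha$ bits.
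Finally, its benchmark SE is not itself sample-optimal.

\textbf{Contributions.} We propose two algorithms, \emph{Shared-Threshold
Successive Elimination} (ST-SE) and \emph{Describe-and-Verify} (DV), and prove a
converse for each. Write $\Delta$ for the smallest gap and, for this summary,
take the noise level to be constant.
\begin{enumerate}
\item For any $\alpha\ge2$, with probability $1-\delta$, ST-SE uses
\[
O\Big(\alpha\sum_{j}\frac1{\Delta_j^2}\log\frac{\log_2(2/\Delta_j)}\delta\Big)
\text{ samples and }
O\Big(K+\log\frac\alpha\Delta+\sum_j\log_\alpha\frac1{\Delta_j}\Big)
\text{ bits.}
\]
This improves both bounds in the main theorem of \cite{icq}
(Theorem~\ref{thm:main}).
\item A sample guarantee of order $\alpha\sum_j\Delta_j^{-2}\log(1/\delta)$ that
holds with probability $1-\delta$ forces
$\Omega(K+\sum_j\log_\alpha(1/\Delta_j))$ bits, on \emph{every} instance with
means in $[0,1/2]$ (Theorem~\ref{thm:lb}). This answers the question of
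\cite{icq} for such guarantees.
\item As $\delta\to0$, the expected sample complexity of DV is at most $1+\eps$
times the unquantized Gaussian optimum, and DV sends
$K\log_2(1/\eps)+O(K+\log(1/\Delta))$ bits in expectation
(Theorem~\ref{thm:dv}).
\item Any algorithm with that sample complexity needs
$K\log_2(1/\eps)+\log_2(1/\Delta)-12K$ bits (Theorem~\ref{thm:dvlb}). Halving
the excess samples therefore costs one bit per agent.
\end{enumerate}

\section{Related work}
With unquantized rewards, Karnin, Koren and Somekh \cite{kks} and Jamieson et
al.\ \cite{lil} obtained the sample bound that ST-SE attains for constant
$\alpha$. Garivier and Kaufmann \cite{gk} found the exact coefficient of
$\log(1/\delta)$ as $\delta\to0$. The gap-entropy conjecture, which refines the
lower-order terms of the expected sample complexity, was recently proved in
\cite{akl,yzz}. We do not attain that refinement.

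The work closest to ours is \cite{icq}, which followed quantization schemes for
regret minimization \cite{hanna} and for federated BAI \cite{mitra}. We know of
no later improvement to its total bit count. Lau and Scarlett \cite{ls} and
Luong et al.\ \cite{luong} treat BAI with one bit \emph{per sample}, for
quantiles and for finite-variance rewards respectively. In that model the number
of bits equals the number of samples. Lau et al.\ \cite{lmjs} study regret with
one bit per batch of fixed length. Karpov and Zhang \cite{kz} determine
communication up to logarithmic factors when every agent can pull every arm.

Another line of work counts rounds and leaves message lengths free. Jin et al.\
\cite{jin} are asymptotically optimal with three batches in expectation. Lower
bounds on rounds are proved in \cite{tzz,cktc,td}. Theorem~\ref{thm:lb}(a) shares
with \cite{tzz,td} the use of a sequence of increasingly hard instances, but it
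counts the messages of each agent separately. In decentralized sequential
testing, one-bit messages can be asymptotically optimal when the sensors choose
their own transmission times \cite{fm}. Timing carries no free information here
or in \cite{icq}.

Several of our tools are borrowed. ST-SE has the stage structure of \cite{kks}.
It uses a halving test in the spirit of median elimination \cite{emm}, and
maximum finding with unary predicates, due to Gao et al.\ \cite{gao}. DV follows
the explore-then-verify pattern of \cite{karnin,jin}, and its quantizer combines
Golomb coding \cite{golomb} with a step size that adapts as in delta modulation
\cite{jayant}. The converses use change of measure \cite{gk} and the
cut-and-paste property of communication protocols \cite{bjks}.

\section{Problem setup}
We use the setting of \cite{icq}, with the uplink described bit by bit so that
lower bounds can be stated. Logarithms without a base are natural, and the
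constants in $O(\cdot)$ are absolute unless stated otherwise.

\textbf{The distributed MAB.} There are $K\ge2$ agents. Agent $j$ draws i.i.d.\
rewards with mean $\mu_j\in[0,1]$, independently of the other agents. Rewards are
$\sigma^2$-subgaussian for a known $\sigma$, meaning that
$\E e^{s(X-\mu_j)}\le e^{s^2\sigma^2/2}$ for all real $s$. They may be unbounded,
and any known range for the means reduces to $[0,1]$ by rescaling. The best arm
is unique, and in the analysis we call it arm $1$. Put
\[
\Delta_j=\mu_1-\mu_j,\qquad \Delta=\min_{j\ne1}\Delta_j,\qquad
H(\mu)=\sum_{j\ne1}\frac{\sigma^2}{\Delta_j^2}.
\]

\textbf{The communication model.} The learner issues \emph{queries}. A query
names an agent, a number $n\ge0$ of new samples, and a binary function of that
agent's samples so far. The agent draws the samples and returns the bit. Queries
may depend on earlier answers and on a random seed, which also supplies any
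randomness used by the agents. The downlink is free. A fixed-length or
prefix-free message is a sequence of queries, so ICQ-SE fits this description.
An agent's choice between speaking and staying silent counts as an answer.

\textbf{Performance metrics.} Let $\delta\in(0,1/2]$. An algorithm is
\emph{sound} if on every instance it outputs a suboptimal arm with probability
at most $\delta$. We write $\tau_\delta$ for its total number of samples and
$B_\delta$ for its total number of uplink bits.

To express the unquantized optimum, let $\psi(x,y)=xy/(x+y)$, with
$\psi(0,0)=0$. For a distinguished arm $c$ and nonnegative weights
$v=(v_j)_{j\ne c}$, define
\begin{equation}\label{eq:F}
F(v)=\min\Big\{\sum_{j=1}^Kx_j:\ x\ge0,\ \psi(x_c,x_j)\ge v_j
\text{ for all }j\ne c\Big\},\qquad
T^*(\mu)=2\sigma^2F\big((\Delta_j^{-2})_{j\ne1}\big).
\end{equation}
This is the characteristic time of \cite{gk}. For Gaussian rewards of variance
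$\sigma^2$ and no bit constraint, it is the smallest achievable limit of
$\E[\tau_\delta]/\log(1/\delta)$ as $\delta\to0$.

\textbf{Objective.} We seek the fewest bits compatible with each of two sample
guarantees. The first is $\tau_\delta\lesssim\alpha H(\mu)\log(1/\delta)$ with
probability $1-\delta$. The second is
$\E[\tau_\delta]\le(1+\eps+o(1))T^*(\mu)\log(1/\delta)$.

\section{Proposed quantization schemes and algorithms}
Algorithms~\ref{alg:st} and~\ref{alg:dv} give ST-SE and DV. They call three
subroutines, \textsc{Max}, \textsc{Test} and \textsc{Describe}, defined below.
Let
\[
n(\gamma,\eta)=\lceil2\sigma^2\gamma^{-2}\log(1/\eta)\rceil .
\]
The average of $n(\gamma,\eta)$ fresh samples exceeds its mean by $z\gamma$ or
more with probability at most $\eta^{z^2}$, and likewise for the lower tail.

\begin{algorithm}[!htbp]
\caption{ST-SE, with parameter $\alpha\ge2$}\label{alg:st}
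Set $D=\lceil\frac16\log_2\alpha\rceil$, $U=2^{D+3}$, $S=\{1,\dots,K\}$ and
$\ell=0$. In stage $i=1,2,\dots$, put $\gamma_i=2^{-Di-3}$,
$\eta_i=\delta/(28Di^2)$ and $\theta_u=\ell+u\gamma_i$, and do the following.
\begin{enumerate}[nosep]
\item \emph{Thin.} Split $S$ into $\lceil|S|/D\rceil$ groups of size at most
$D$. In each group with at least two members, agent $j$ averages
$n(\gamma_i,\eta_i)$ fresh samples to get $\muh_j$, and clips
$\lfloor(\muh_j-\ell)/\gamma_i\rfloor$ to $u_j\in\{0,\dots,U-1\}$. Run
\textsc{Max} on the numbers $(u_j+r_j/D)/U$, where $r_j\in\{0,\dots,D-1\}$ is
the position of $j$ in its group. Let $C$ consist of the winners and the members
of singleton groups.
\item \emph{Bisect.} Start from $(u^-,u^+)=(0,U)$. While $u^+-u^->1$, let
$u=(u^-+u^+)/2$ and run $\textsc{Test}(C,\theta_u,\gamma_i,\eta_i)$. Set $u^-=u$
on \emph{yes} and $u^+=u$ on \emph{no}. At the end set $\ell=\theta_{u^-}$.
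\item \emph{Eliminate.} Each $j\in S$ reports whether the average of
$n(\gamma_i,\eta_i)$ fresh samples is at least $\ell-\gamma_i$, and leaves $S$
if it is not. If $|S|\le1$, output its element (any arm if $S$ is empty).
\end{enumerate}
\end{algorithm}

\begin{algorithm}[!htbp]
\caption{DV, with parameter $\eps\in(0,1]$}\label{alg:dv}
Set $p=\lceil\log_2(32/\eps)\rceil$ and $\rho=2^{-p}$. Attempt $m=1,2,\dots$ uses
fresh samples and $\Lambda=m\log(2/\delta)$. It is abandoned if its next query
would take its bits or its samples above $\Lambda^2$.
\begin{enumerate}[nosep]
\item \emph{Pilot.} Agent $j$ averages $\lceil\sqrt\Lambda\rceil$ samples and
clips the result to $y_j\in[0,1]$. Let $c$ be the output of \textsc{Max} on
$(y_j/2)_j$.
\item \emph{Locate.} Write $\ell_d=2^{-d}\lfloor2^dy_c\rfloor$. Agent $c$ reveals
each successive $\ell_d$ with one bit. Start from $d=0$. For each $j\ne c$ in
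turn, ask whether $y_j\le\ell_d-2^{-d}$; while the answer is no, increase $d$ by
one and ask again. With the final $d$, obtain $\ell=\ell_{d+p}$.
\item \emph{Describe.} Run \textsc{Describe} with precision $p$ on
$v_j=(\ell-y_j)^{-2}$, $j\ne c$, to get $\hat v_j$. Put $g_j=\hat v_j^{-1/2}$ and
$g_*=\min_{j\ne c}g_j$.
\item \emph{Verify.} Let $x$ attain $F(\hat v)$. Agent $j$ averages
$n_j=\lceil2\sigma^2\Lambda x_j/(1-2\rho)^2\rceil$ fresh samples to get $\muh_j$.
Agent $c$ reports whether $\muh_c\ge\ell-\rho g_*$, and each $j\ne c$ reports
whether $\muh_j\le\ell-(1-\rho)g_j$. If all answers are yes, output $c$.
Otherwise begin the next attempt.
\end{enumerate}
\end{algorithm}

\textbf{High-level description of the algorithms.} ICQ-SE maintains a quantized
estimate of every active mean. ST-SE maintains a single number $\ell$, which lies
just below $\mu_1$. A stage gains $D$ binary digits of $\mu_1$ for $O(|S|+D)$
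bits, where refining every estimate would take $D|S|$. The accuracies $\gamma_i$
do not depend on $\delta$, which affects only the batch sizes.

DV exploits the fact that, for small $\delta$, a pilot of negligible size gives
each agent an accurate estimate of its own mean. The learner extracts just enough
of these estimates to compute a nearly optimal allocation. Each agent then
summarizes its main batch in one bit.

\textbf{Quantization schemes.} In \textsc{Max}, each of $k$ agents holds a number
in $[0,1)$. The protocol proceeds in passes. A pass starts with a set of
candidates and a half-open dyadic interval $I_0$; initially these are all $k$
agents and $[0,1)$. It keeps a stack $(a_1,I_1),\dots,(a_d,I_d)$, initially
empty, in which $I_t$ is a half of $I_{t-1}$ and contains the number of agent
$a_t$. To \emph{check} an agent, ask whether its number is below, in or above the
top interval $I_d$. As long as it is above, pop the stack and ask again. A pass
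has two sweeps.
\begin{enumerate}[label=(\roman*),nosep]
\item Check each candidate. If it ends below the top interval, discard it.
Otherwise ask which half contains its number, and push it with that half.
\item Check each agent that is still on the stack, pushing nothing.
\end{enumerate}
If one agent remains on the stack, it is the output. Otherwise the next pass
starts with the agents on the stack and the top interval.

$\textsc{Test}(C,\theta,\gamma,\eta)$ decides whether some arm of $C$ lies above
$\theta$. Let $C_0=C$. In step $s\ge1$, each agent in $C_{s-1}$ reports whether
the average of $n(\gamma/2,4^{-s}\eta)$ fresh samples is at least
$\theta+\gamma/2$. Those that say so form $C_s$. The test returns \emph{no} if
$C_s=\emptyset$, returns \emph{yes} if $|C_s|>2^{-s}|C|$, and otherwise
continues.

In \textsc{Describe}, $k$ agents hold $v_1,\dots,v_k\ge1$. Let $z_0=1$. In turn,
agent $j$ sends in unary the least integer $e_j\ge0$ for which
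$z_j:=2^{e_j-1}z_{j-1}\ge v_j$. The learner announces $Z=\sum_{j=1}^kz_j$. Agent
$j$ then sends the integer part of $kv_j/Z$ in unary, followed by $p$ binary
digits of its fractional part. This places $v_j$ in an interval of length
$2^{-p}Z/k$, whose right endpoint is $\hat v_j$.

\section{Analysis of the algorithms}
For comparison we first record the main theorem of \cite{icq}, specialized to
rewards in $[0,1]$.\footnote{The statement in \cite{icq} prints
$\sqrt{4K\delta}$ where its proof gives $\sqrt{4K/\delta}$. We use the latter.}

\begin{theorem}[\cite{icq}]\label{thm:icq}
Let $\sigma=1/2$. For a fixed message length $B$ and an integer growth factor
$1<\alpha<4^B$, with probability at least $1-\delta$, ICQ-SE finds the best arm
using
\[
O\Big(\sum_{j\ne1}\frac1{\Delta_j^2}\log\frac K{\delta\Delta_j}\Big)
\text{ samples and }
O\Big(\sum_{j\ne1}\log\frac2{\Delta_j}+K\log\log\frac K\delta\Big)\text{ bits,}
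\]
where the constants depend on $\alpha$ and $B$.
\end{theorem}

Our analysis begins with the subroutines. All proofs are in the Appendix. The
first lemma is a version of the bound of \cite{gao} that adapts to an unknown
separation.

\begin{lemma}\label{lem:max}
If the largest number exceeds all the others by at least $g>0$, then
\textsc{Max} outputs its holder after $O(k+\log(1/g))$ bits.
\end{lemma}

Say that \textsc{Test} \emph{errs} if it returns no although
$\max_{j\in C}\mu_j\ge\theta+\gamma$, or yes although
$\max_{j\in C}\mu_j\le\theta$. Rounding up in $n(\cdot,\cdot)$ costs at most one
sample per bit, and we account for it separately.

\begin{lemma}\label{lem:test}
For $\eta\le1/2$, \textsc{Test} errs with probability at most $\eta$. It always
uses at most $2|C|$ bits and, apart from rounding,
$O(|C|\sigma^2\gamma^{-2}\log(1/\eta))$ samples.
\end{lemma}

These lemmas show that the shared threshold tracks the best mean.

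\begin{lemma}\label{lem:good}
Let $G$ be the event that every stage $i$ that ST-SE runs ends with $1\in S$ and
$\ell\le\mu_1\le\ell+5\gamma_i$. Then $\prob(G)\ge1-\delta/2$.
\end{lemma}

A union bound over the suboptimal arms would now introduce a factor $\log K$. We
avoid it by bounding the total cost of late eliminations instead.

\begin{theorem}\label{thm:main}
Let $\alpha\ge2$. ST-SE is sound. With probability at least $1-\delta$, it
outputs the best arm and satisfies
\begin{align*}
B_\delta&=O\Big(K+\log\frac\alpha\Delta
+\sum_{j\ne1}\log_\alpha\frac1{\Delta_j}\Big),\\
\tau_\delta&\le B_\delta+O\Big(\alpha\sum_{j\ne1}\frac{\sigma^2}{\Delta_j^2}
\log\frac{\log_2(2/\Delta_j)}\delta\Big).
\end{align*}
\end{theorem}

For $\sigma=\Omega(1)$, the term $B_\delta$ in the sample bound is absorbed by
the sum. With $\alpha=2$, the theorem removes $K\log\log(K/\delta)$ from the bit
bound of Theorem~\ref{thm:icq}. It also replaces $K/\Delta_j$ by
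$\log_2(2/\Delta_j)$ inside the logarithm of the sample bound. Larger $\alpha$
divides the sum in the bit bound by $\log\alpha$.

For DV we need two further facts. \textsc{Describe} has small error in $\ell_1$
at about $p$ bits per agent, however uneven the weights are, and this error
controls the cost of the allocation.

\begin{lemma}\label{lem:describe}
\textsc{Describe} uses $kp+O(k+\log\max_jv_j)$ bits. Its output satisfies
$\hat v\ge v$ and $\|\hat v-v\|_1\le2^{2-p}\|v\|_1$.
\end{lemma}

\begin{lemma}\label{lem:F}
$F$ is homogeneous of degree one, and
$F(v)+\|u\|_1\le F(v+u)\le F(v)+4\|u\|_1$ for all $u,v\ge0$. In particular, $F$
is monotone and $\|v\|_1\le F(v)\le4\|v\|_1$.
\end{lemma}

\begin{theorem}\label{thm:dv}
DV is sound for every $\delta$. For each $\Delta_0>0$ there is
$\delta_0=\delta_0(K,\sigma,\eps,\Delta_0)>0$ such that, for all
$\delta\le\delta_0$ and all instances with $\Delta\ge\Delta_0$,
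\begin{align*}
\E[\tau_\delta]&\le(1+\eps)\,T^*(\mu)\log\frac2\delta
+K\Big(\sqrt{\log(2/\delta)}+3\Big),\\
\E[B_\delta]&\le K\log_2\frac1\eps+O\Big(K+\log\frac1\Delta\Big).
\end{align*}
The algorithm is not given $\Delta_0$.
\end{theorem}

\begin{remark}
We have not optimized the number of rounds. It is at most $B_\delta$, so for
fixed $\alpha$ ST-SE meets the round bound stated in \cite{icq}, which has the
same order as the bit bound in Theorem~\ref{thm:icq}. However, ICQ-SE needs one
round per batch, whereas a stage of ST-SE takes $O(D\log K)$ rounds when
independent queries are sent together. ST-SE may thus use more rounds.
\end{remark}

\section{Lower bounds on the communication complexity}
In this section rewards come from a family $(\nu_x)_{x\in[0,1]}$ in which $\nu_x$
has mean $x$ and
\begin{equation}\label{eq:kl}
\mathrm{KL}(\nu_x,\nu_y)\le(x-y)^2/\sigma^2 .
\end{equation}
Gaussians of variance $\sigma^2$ qualify. So do the bounded rewards $2Y-\frac12$
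with $Y\sim\mathrm{Bernoulli}(\frac14+\frac x2)$, for $\sigma=1$.

The \emph{transcript} $\Pi$ consists of the seed and the string $\pi$ of all
answers. It determines the output and the number of samples taken from each arm.
We use the cut-and-paste property \cite{bjks} in the following form.

\begin{lemma}\label{lem:cut}
Under a product prior on the means, the means are conditionally independent given
a finite transcript. Moreover, let $P^0,\dots,P^{M-1}$ be product priors. Suppose
that, for all $s<t$, arm $1$ is output with probability at most $\delta$ when
$\mu_2$ is drawn as in $P^t$ and the other means as in $P^s$. Let $p_t(\pi)$ be
the probability of $\pi$ under $P^t$, given the seed. Then, for any
seed-dependent set $\mathcal S$ of terminal strings with output $1$,
\[
\E\sum_{\pi\in\mathcal S}\max_tp_t(\pi)\ \ge\
\sum_tP^t(\pi\in\mathcal S)-\binom M2\sqrt\delta ,
\]
where the expectation is over the seed.
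\end{lemma}

\begin{theorem}\label{thm:lb}
Let $\alpha\ge2$ and $\delta\le2^{-8}$, and let $\mu$ be any instance with
$\mu_1\le1/2$. Suppose that, on every instance $\lambda$ whose smallest gap is at
least $\Delta$, an algorithm outputs the best arm within
$\alpha H(\lambda)\log(1/\delta)$ samples with probability at least $1-\delta$.
\begin{enumerate}[label=(\alph*)]
\item On $\mu$, with probability at least $1/2$,
\[
B_\delta\ge\frac13\sum_{j\ne1}
\Big(1+\Big\lfloor\log_{32\sqrt\alpha}\frac1{2\Delta_j}\Big\rfloor\Big)
=\Omega\Big(K+\sum_{j\ne1}\log_\alpha\frac1{\Delta_j}\Big).
\]
\item If on every instance with the same gaps as $\mu$ the algorithm outputs arm
$1$ within $b$ bits with probability at least $1/2$, then
$b\ge\log_2\min\{1/\Delta,1/\sqrt\delta\}-4$.
\end{enumerate}
\end{theorem}

Let $\sigma=\Omega(1)$ and $\delta\le\min\{2^{-8},1/\log_2(2/\Delta)\}$. By
Theorem~\ref{thm:main}, ST-SE then satisfies the hypothesis with $O(\alpha)$ in
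place of $\alpha$. For constant $\alpha$, part (a) shows that its
$O(\sum_{j\ne1}\log(2/\Delta_j))$ bits are order-optimal on each instance with
$\mu_1\le1/2$. If also $\delta\le\Delta$, the two parts together show that its
bit bound is order-optimal, as a function of the gaps, for all
$2\le\alpha\le1/\Delta$.

The converse for DV rests on a different observation. A nearly optimal allocation
reveals the gaps, and the learner knows the allocation. By conditional
independence, it can know the gaps only if it knows the individual means.

\begin{theorem}\label{thm:dvlb}
Let the rewards be Gaussian with variance $\sigma^2$, and let $\eps\in(0,1/2]$
and $\Delta_0\in(0,1/4]$. Suppose that a family of sound algorithms, indexed by
$\delta$, satisfies
$\limsup_{\delta\to0}\E_\mu[\tau_\delta]/\log(1/\delta)\le(1+\eps)T^*(\mu)$ on
every instance with $\Delta\ge\Delta_0$. Then
\[
\liminf_{\delta\to0}\ \sup_{\mu:\,\Delta\ge\Delta_0}\E_\mu[B_\delta]\ \ge\
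\max\Big\{K,\ K\log_2\frac1\eps+\log_2\frac1{\Delta_0}-12K\Big\}.
\]
\end{theorem}

By Theorems~\ref{thm:dv} and~\ref{thm:dvlb}, the best possible value of the
left-hand side is $\Theta(K\log(1/\eps)+\log(1/\Delta_0))$. For fixed $K$ and
$\Delta_0$, it is $K\log_2(1/\eps)+O(1)$ as $\eps\to0$.

\begin{remark}
Letting $\eps\to0$ in Theorem~\ref{thm:dvlb} shows that no family whose expected
bits are uniformly bounded over $\{\Delta\ge1/4\}$ is exactly asymptotically
optimal. Conversely, let $b(\delta)\to\infty$. Choose $k(\delta)\to\infty$ so
slowly that eventually $\delta\le\delta_0(K,\sigma,1/k,1/k)$ and
$K\log_2k\le b(\delta)/2$. On every instance, DV with $\eps=1/k$ then attains
$T^*(\mu)$, and $\E[B_\delta]\le b(\delta)$ for all small $\delta$.
\end{remark}

\begin{remark}
The two sample guarantees have different prices. Let all gaps equal
$\Delta\le1/4$, let $\delta\to0$, and ask for $O(H(\mu)\log(1/\delta))$ samples.
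This takes $\Theta(K\log(1/\Delta))$ bits if it must hold with probability
$1-\delta$, but only $O(K+\log(1/\Delta))$ bits if it must hold in expectation.
\end{remark}

\section{Conclusion}
We have given matching upper and lower bounds on the uplink communication of
distributed BAI, for high-probability and for asymptotic expected sample
guarantees. Three questions remain: (1) the exact order of the first trade-off
outside the parameter ranges given after Theorem~\ref{thm:lb}, (2) the exact
coefficient of $\log_2(1/\Delta)$ in the second, and (3) how both change when the
rounds or the downlink are also limited.

\begin{thebibliography}{99}\small
\bibitem{icq} F.~Z. Faizal, A.~Girish, M.~K. Hanawal and N.~Karamchandani,
``ICQ: A quantization scheme for best-arm identification over bit-constrained
channels,'' arXiv:2305.00528, 2023.
\bibitem{emm} E.~Even-Dar, S.~Mannor and Y.~Mansour, ``PAC bounds for multi-armed
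bandit and Markov decision processes,'' \emph{COLT}, 2002.
\bibitem{kks} Z.~Karnin, T.~Koren and O.~Somekh, ``Almost optimal exploration in
multi-armed bandits,'' \emph{ICML}, 2013.
\bibitem{lil} K.~Jamieson, M.~Malloy, R.~Nowak and S.~Bubeck, ``lil'UCB: An
optimal exploration algorithm for multi-armed bandits,'' \emph{COLT}, 2014.
\bibitem{gk} A.~Garivier and E.~Kaufmann, ``Optimal best arm identification with
fixed confidence,'' \emph{COLT}, 2016.
\bibitem{akl} P.~M. Aronow, N.~Kallus and P.~Lopatto, ``A positive resolution of
the gap-entropy conjecture,'' arXiv:2609.10529, 2026.
\bibitem{yzz} J.~Yao, J.~Zhao and X.~Zhou, ``Gap entropy and almost instance-wise
optimal best-arm identification,'' arXiv:2609.13703, 2026.
\bibitem{hanna} O.~A. Hanna, L.~F. Yang and C.~Fragouli, ``Solving multi-arm
bandit using a few bits of communication,'' \emph{AISTATS}, 2022.
\bibitem{mitra} A.~Mitra, H.~Hassani and G.~Pappas, ``Exploiting heterogeneity in
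robust federated best-arm identification,'' arXiv:2109.05700, 2021.
\bibitem{ls} I.~Lau and J.~Scarlett, ``Quantile multi-armed bandits with 1-bit
feedback,'' arXiv:2502.06678, 2025.
\bibitem{luong} K.~Luong, D.~T. Son, H.~Ta, H.~T. Tran and T.~Q. Dam, ``Nearly
optimal fixed-confidence best-arm identification with 1-bit feedback,''
arXiv:2610.02771, 2026.
\bibitem{lmjs} I.~Lau, D.~McMorrow, K.~Jamieson and J.~Scarlett, ``Batched
stochastic linear bandits with 1-bit communication constraints,''
arXiv:2605.30976, 2026.
\bibitem{kz} N.~Karpov and Q.~Zhang, ``Communication-efficient collaborative best
arm identification,'' arXiv:2208.09029, 2022.
\bibitem{jin} T.~Jin, Y.~Yang, J.~Tang, X.~Xiao and P.~Xu, ``Optimal batched best
arm identification,'' arXiv:2310.14129, 2023.
\bibitem{tzz} C.~Tao, Q.~Zhang and Y.~Zhou, ``Collaborative learning with limited
interaction: Tight bounds for distributed exploration in multi-armed bandits,''
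\emph{FOCS}, 2019.
\bibitem{cktc} Z.~Chen, P.~N. Karthik, V.~Y.~F. Tan and Y.~M. Chee, ``Federated
best arm identification with heterogeneous clients,'' arXiv:2210.07780, 2022.
\bibitem{td} A.~Tuynman and R.~Degenne, ``The batch complexity of bandit pure
exploration,'' arXiv:2502.01425, 2025.
\bibitem{fm} G.~Fellouris and G.~V. Moustakides, ``Decentralized sequential
hypothesis testing using asynchronous communication,'' arXiv:0908.4262, 2009.
\bibitem{gao} F.~Gao, L.~J. Guibas, D.~G. Kirkpatrick, W.~T. Laaser and J.~Saxe,
``Finding extrema with unary predicates,'' \emph{Algorithmica}, vol.~9,
pp.~591--600, 1993.
\bibitem{karnin} Z.~Karnin, ``Verification based solution for structured MAB
problems,'' \emph{NeurIPS}, 2016.
\bibitem{golomb} S.~W. Golomb, ``Run-length encodings,'' \emph{IEEE Trans. Inf.
Theory}, vol.~12, 1966.
\bibitem{jayant} N.~S. Jayant, ``Adaptive delta modulation with a one-bit
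memory,'' \emph{Bell Syst. Tech. J.}, vol.~49, 1970.
\bibitem{bjks} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar and D.~Sivakumar, ``An
information statistics approach to data stream and communication complexity,''
\emph{J. Comput. Syst. Sci.}, vol.~68, 2004.
\end{thebibliography}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
We show by induction that, at the start of each pass, the maximizer is a
candidate and $I_0$ contains the maximum. Given this, no number is above $I_0$,
so an empty stack is never popped. A popped agent is beaten by the agent being
checked. A discarded agent is beaten by the top agent, or by the maximizer if the
stack is empty. Hence the maximizer is on the stack at the end of the pass.

During the second sweep the top interval can only grow. So when the sweep ends,
no agent on the stack is above the final interval $I_d$. Since the number of
$a_d$ lies in $I_d$, so does the maximum. This completes the induction and proves
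correctness.

A candidate is checked at most twice and popped at most once in a pass, so the
pass costs $O(1)$ bits per candidate. Let $d_r$ be the final stack height in pass
$r$, and suppose that $d_r\ge2$. The interval $I_{d_r-1}$ has length
$2^{1-(d_1+\dots+d_r)}$. It contains the maximum and the numbers of two different
agents, so its length is at least $g$. Thus $d_1+\dots+d_r\le1+\log_2(1/g)$. Pass
$r+1$ has $d_r$ candidates, so the protocol terminates within the stated number
of bits.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
At most $2^{1-s}|C|$ agents take part in step $s$. Summing over $s$ gives $2|C|$
bits and, apart from rounding, at most
$\sum_s2^{1-s}|C|\cdot8\sigma^2\gamma^{-2}\log(4^s/\eta)$ samples, which has the
stated order.

If some arm has mean at least $\theta+\gamma$, the answer can be no only if that
arm fails a step. This has probability at most $\sum_s4^{-s}\eta\le\eta$. If all
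means are at most $\theta$, then $\E|C_s|\le4^{-s}\eta|C|$, where
$C_s=\emptyset$ for steps not reached. By Markov's inequality, the answer is yes
with probability at most $\sum_s2^{-s}\eta=\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Condition on a history in which all earlier stages ended as required, and write
$\gamma=\gamma_i$ and $\eta=\eta_i$. We have $U\gamma_1=1$, and
$U\gamma_i=8\gamma_{i-1}$ for $i\ge2$. So stage $i$ starts with $1\in S$ and
$\theta_0\le\mu_1\le\theta_U$. Let $\bar\mu=\max\{\theta_0,\max_{j\in C}\mu_j\}$,
so that $\bar\mu\le\mu_1$.

\emph{Thinning.} We claim that $\bar\mu\ge\mu_1-3\gamma$, except with probability
$2D\eta$. This is clear if arm $1$ is alone in its group. Otherwise, except with
that probability, all averages in its group are within $\gamma$ of their means.
Then
\[
\theta_{u_1}\ge\min\{\muh_1-\gamma,\ \theta_{U-1}\}\ge\mu_1-2\gamma ,
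\]
and the winner $a$ of the group has $u_a\ge u_1$. If $u_a=0$, then
$\theta_0=\theta_{u_1}\ge\mu_1-2\gamma$. If $u_a\ge1$, then
$\mu_a\ge\muh_a-\gamma\ge\theta_{u_a}-\gamma\ge\mu_1-3\gamma$. The claim follows.

\emph{Bisection.} There are $D+3$ tests. If none errs, the inequalities
$\theta_{u^-}\le\bar\mu\le\theta_{u^+}+\gamma$ hold throughout. At the end
$u^+=u^-+1$, so the new $\ell$ satisfies $\ell\le\bar\mu\le\ell+2\gamma$.
Therefore $\ell\le\mu_1\le\ell+5\gamma$.

\emph{Elimination.} Given $\ell\le\mu_1$, arm $1$ is removed with probability at
most $\eta$.

The stage thus fails with conditional probability at most
$(3D+4)\eta_i\le\delta/(4i^2)$. These bounds sum to less than $\delta/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $G$ only arm $1$ can be output, so ST-SE is sound.

\emph{Cost of a stage.} Suppose that stage $i$ starts with $k_i\ge2$ arms, and
put $c_i=\sigma^2\gamma_i^{-2}\log(1/\eta_i)$. The inputs to each call of
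\textsc{Max} are $1/(DU)$-separated, so a call costs $O(D)$ bits. The tests cost
at most $2(D+3)\lceil k_i/D\rceil$ bits, and elimination costs $k_i$. The stage
therefore uses $O(k_i+D)$ bits. Apart from rounding, it uses
$O((k_i+D)c_i)=O(D(k_i-1)c_i)$ samples.

\emph{Late eliminations.} For $j\ne1$, let $i_j$ be the least $i\ge1$ with
$2^{-Di}\le\Delta_j$. Then
\begin{equation}\label{eq:ij}
i_j\le1+D^{-1}\log_2(1/\Delta_j),\qquad \gamma_{i_j}\ge2^{-D-3}\Delta_j .
\end{equation}
Let $i=i_j+s$ with $s\ge0$. On $G$, arm $j$ survives stage $i$ only if its
elimination average is at least $\mu_1-6\gamma_i$. This is an upward deviation of
at least
\[
\Delta_j-6\gamma_i\ge(8\cdot2^{Ds}-6)\gamma_i\ge2\cdot2^{Ds}\gamma_i .
\]
With $q=\eta_1^4$ and $x_s=4^{Ds}$, it follows that
$\prob(G,\ j\text{ survives stage }i_j+s)\le q^{x_s}$. Define
\[
Y_j=\one_G\sum_{s\ge0}(s+2)\,x_s\,\one\{j\text{ survives stage }i_j+s\}.
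\]
Since $s+2\le2x_s$, we have $\E Y_j\le2\sum_{x\ge1}x^2q^x\le4q\le\delta/4$. By
Lemma~\ref{lem:good} and two applications of Markov's inequality, with
probability at least $1-\delta$ the event $G$ holds together with
\begin{equation}\label{eq:Y}
\sum_{j\ne1}Y_j\le K,\qquad \sum_{j\ne1}c_{i_j}Y_j\le\sum_{j\ne1}c_{i_j}.
\end{equation}
We work on this event from now on.

\emph{Bits.} Let $s_j$ be the number of stages $i\ge i_j$ that arm $j$ survives.
The arm takes part in at most $i_j+s_j$ stages, and $s_j\le Y_j$, so the
algorithm terminates. If $s_j\ge1$, then also $4^{D(s_j-1)}\le Y_j\le K$. By
\eqref{eq:ij}, the number $I$ of stages satisfies
$DI\le2D+\log_2(1/\Delta)+\log_4K$. Moreover
$\sum_ik_i\le2\sum_i(k_i-1)\le2\sum_{j\ne1}(i_j+Y_j)$. Hence
\[
B_\delta=O\Big(DI+\sum_ik_i\Big)
=O\Big(K+D+\log\frac1\Delta+\frac1D\sum_{j\ne1}\log\frac1{\Delta_j}\Big),
\]
which is the stated bound because $D=\Theta(\log\alpha)$.

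\emph{Samples.} Since $c_{i+1}\ge4c_i$, we have
$\sum_{i\le i_j}c_i\le2c_{i_j}$. Since $\log(1/\eta_{i_j})\ge2$, we also have
\[
\log(1/\eta_{i_j+s+1})\le\log(1/\eta_{i_j})+2\log(s+2)
\le(s+2)\log(1/\eta_{i_j}),
\]
so $c_{i_j+s+1}\le4^D(s+2)x_sc_{i_j}$. The sum of $c_i$ over the stages in which
$j$ takes part is thus at most $(2+4^DY_j)c_{i_j}$. By \eqref{eq:Y}, the number
of samples apart from rounding is $O(D4^D\sum_{j\ne1}c_{i_j})$. By
\eqref{eq:ij},
\[
c_{i_j}=O\Big(D4^D\frac{\sigma^2}{\Delta_j^2}
\log\frac{\log_2(2/\Delta_j)}\delta\Big).
\]
Finally, $D^216^D\le64^D\le64\alpha$, and rounding adds at most $B_\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:describe}]
By the minimality of $e_j$, either $z_j=z_{j-1}/2$ or $z_j<2v_j$, and the latter
holds for $j=1$. Hence $z_j\le2\max_iv_i$ for all $j$, and
$Z\le Z/2+2\|v\|_1$. Together with $z_j\ge v_j$, this gives
$\|v\|_1\le Z\le4\|v\|_1$. The error bound follows, since
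$0\le\hat v_j-v_j\le2^{-p}Z/k$.

The first set of messages has total length
$\sum_j(e_j+1)=2k+\log_2z_k\le2k+1+\log_2\max_jv_j$. The second has total length
at most $\sum_j(kv_j/Z+1+p)\le k(p+2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
We have
\begin{equation}\label{eq:psi}
\psi(x,y)=\min_{0\le s\le1}\big(s^2x+(1-s)^2y\big).
\end{equation}
So $\psi$ is homogeneous and superadditive, and it is nondecreasing and
$1$-Lipschitz in each argument. Homogeneity of $F$ follows.

If $x$ is feasible for $v+u$, then $x_j\ge\psi(x_c,x_j)\ge u_j$. Subtracting
$u_j$ from each $x_j$, $j\ne c$, leaves a point feasible for $v$. This proves the
lower bound. If $x$ is feasible for $v$, add $2\|u\|_1$ to $x_c$ and $2u_j$ to
each other $x_j$. Since $\psi(2\|u\|_1,2u_j)\ge u_j$, superadditivity makes the
new point feasible for $v+u$. This proves the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dv}]
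\emph{Soundness.} Condition on an attempt reaching verification with $c\ne1$.
Acceptance implies $\muh_c-\muh_1\ge(1-2\rho)g_1$. This difference has negative
mean and is $\sigma^2/\psi(n_c,n_1)$-subgaussian. By \eqref{eq:F},
\[
\psi(n_c,n_1)\ge\frac{2\sigma^2\Lambda}{(1-2\rho)^2g_1^2}.
\]
Acceptance therefore has probability at most $e^{-\Lambda}$. The total error
probability is at most $\sum_{m\ge1}(\delta/2)^m\le\delta$.

\emph{The locating step.} Suppose that $g=y_c-\max_{j\ne c}y_j>0$. The quantity
$\ell_d-2^{-d}$ increases with $d$, so the final $d$ satisfies
$y_j\le\ell_d-2^{-d}$ for every $j\ne c$. In particular $2^{-d}\le g$. Every
answer is yes once $2^{1-d}\le g$, so $d\le2+\log_2(1/g)$. Consequently
\begin{equation}\label{eq:loc}
0\le y_c-\ell\le\rho g,\qquad 1\le v_j\le4^d .
\end{equation}
The step uses $p+O(K+d)$ bits. By Lemmas~\ref{lem:max} and~\ref{lem:describe},
the whole attempt uses at most $Kp+O(K+\log(1/g))$ bits.

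\emph{Typical attempts.} Let $\kappa=\rho\Delta_0/(4\sqrt K)$. Call an attempt
\emph{typical} if all its pilot averages, and all verification averages that it
computes, are within $\kappa$ of their means. Every coordinate of $x$ is at least
$1$ because $\hat v\ge1$, so $n_j\ge2\sigma^2\Lambda$. An attempt is therefore
atypical with probability at most
\[
q(\Lambda)=2Ke^{-\kappa^2\sqrt\Lambda/(2\sigma^2)}+2Ke^{-\kappa^2\Lambda}.
\]

Consider a typical attempt, ignoring the cap $\Lambda^2$ for the moment, and let
$w_j=\Delta_j^{-2}$. We have $y_1-y_j\ge(1-\rho)\Delta_j$, so $c=1$ and
$g\ge\Delta/2$. The attempt thus obeys the bit bound of the theorem. By
\eqref{eq:loc}, $\ell-y_j\ge(1-\rho)(y_1-y_j)\ge(1-\rho)^2\Delta_j$, so
$v\le(1-\rho)^{-4}w$. Lemmas~\ref{lem:describe} and~\ref{lem:F} give
$F(\hat v)\le(1+16\rho)F(v)$. Since $\rho\le\eps/32\le1/32$,
\[
\frac{F(\hat v)}{(1-2\rho)^2}\le\frac{1+16\rho}{(1-\rho)^4(1-2\rho)^2}F(w)
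\le\frac{1+16\rho}{1-8\rho}F(w)\le(1+\eps)F(w).
\]
The attempt therefore uses at most $(1+\eps)T^*(\mu)\Lambda+K(\sqrt\Lambda+2)$
samples. As $T^*(\mu)\le8\sigma^2K/\Delta_0^2$, the cap is not reached once
$\Lambda$ is large in terms of $K,\sigma,\eps,\Delta_0$.

A typical attempt also accepts. Indeed,
$g_*^{-2}\le\|\hat v\|_1\le(1+4\rho)(1-\rho)^{-4}\|w\|_1\le2K/\Delta_0^2$, so
$2\kappa\le\rho g_*$. Using $g_j\le\ell-y_j$, we obtain
\[
\muh_1\ge y_1-2\kappa\ge\ell-\rho g_*,\qquad
\muh_j\le y_j+2\kappa\le\ell-(1-\rho)g_j\quad(j\ne1).
\]

\emph{Expected cost.} Write $\Lambda_m=m\log(2/\delta)$. For small $\delta$,
attempt $m+1$ takes place only if attempt $m$ is atypical. By the caps, the
expected bits and samples each exceed the bounds for a typical first attempt by
at most
\[
q(\Lambda_1)\Lambda_1^2+\sum_{m\ge1}q(\Lambda_m)\Lambda_{m+1}^2 .
\]
This tends to $0$ as $\delta\to0$, at a rate that depends only on
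$K,\sigma,\eps,\Delta_0$. Choose $\delta_0$ so that it is at most $1$ for all
$\delta\le\delta_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Fix the seed. A terminal string $\pi$ determines all the queries made along it.
The event that $\pi$ occurs is thus an intersection of $K$ events, each
concerning the rewards of one arm. Its probability has the form
$\prod_jf_{\pi,j}(\mu_j)$, and Bayes' rule gives conditional independence.

Fix $s<t$. Let $r(\pi)$ be the probability of $\pi$ under the mixed prior in the
statement, and let $r'(\pi)$ be its probability with the roles of $s$ and $t$
exchanged. The factorization gives $p_sp_t=rr'$. By Cauchy--Schwarz,
\[
\E\sum_{\pi\in\mathcal S}\min\{p_s,p_t\}\le\E\sum_{\pi\in\mathcal S}\sqrt{rr'}
\le\Big(\E\sum_{\pi\in\mathcal S}r\Big)^{1/2}
\Big(\E\sum_{\pi\in\mathcal S}r'\Big)^{1/2}\le\sqrt\delta .
\]
Now sum the inequality $\max_tp_t\ge\sum_tp_t-\sum_{s<t}\min\{p_s,p_t\}$ over
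$\mathcal S$ and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
(a) Put $L=\log(1/\delta)$ and $\beta=32\sqrt\alpha$. For integers $r\ge0$
define, with $\Delta_1=0$,
\[
x_r=\frac{\beta^{-r}}2,\qquad
m_r=\sum_{i=1}^K\frac{x_r^2}{(\Delta_i+x_r)^2},\qquad
T_r=\frac{\alpha\sigma^2Lm_r}{x_r^2},\qquad
u_r=\frac{\sigma^2L}{64x_r^2}.
\]
Call $(j,r)$ a \emph{pair} if $j\ne1$ and $\Delta_j\le x_r$. Arm $j$ belongs to
$Q_j=1+\lfloor\log_\beta(1/(2\Delta_j))\rfloor\ge1$ pairs. Let
$Q=\sum_{j\ne1}Q_j$ and $R=\max_jQ_j$.

The \emph{$r$-truncated run} is the run halted just before any query that would
take the total number of samples above $T_r$. Let $N_{j,r}$ be the number of
samples that it takes from arm $j$. We show that
$N_{j,r}\in(u_r,u_{r+1}]$ for many pairs.

\emph{Few counts are too large.} In $\sum_{r<R}m_r$, arm $1$ contributes
$R\le Q$. An arm $i\ne1$ contributes at most
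$Q_i+\sum_{r:\,x_r<\Delta_i}x_r^2/\Delta_i^2\le Q_i+2\le3Q_i$. Thus
$\sum_{r<R}m_r\le4Q$. For each $r$, at most $T_r/u_{r+1}=m_r/16$ arms have
$N_{j,r}>u_{r+1}$. So in every run this happens for at most $Q/4$ pairs.

\emph{Few counts are too small.} Fix a pair $(j,r)$, and obtain $\lambda$ from
$\mu$ by raising $\mu_j$ to $\mu_1+x_r\le1$. Its best arm is $j$, its smallest
gap is $x_r\ge\Delta$, and $\alpha H(\lambda)L\le T_r$. Let $E$ be the event that
$N_{j,r}\le u_r$ and the $r$-truncated run does not output $j$. By hypothesis,
$\prob_\lambda(E)\le\delta$.

The event $E$ is determined by the seed, the rewards of the other arms, and the
first $\lfloor u_r\rfloor$ rewards of arm $j$. By \eqref{eq:kl}, the divergence
between the laws of these variables under $\mu$ and $\lambda$ is at most
$u_r(2x_r)^2/\sigma^2=L/16$. Data processing gives
$\prob_\mu(E)L-\log2\le L/16$. Since $j$ is output under $\mu$ with probability
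at most $\delta$,
\[
\prob_\mu(N_{j,r}\le u_r)\le\frac1{16}+\frac{\log2}L+\delta<\frac15 .
\]
By Markov's inequality, with probability at least $1/2$, at most $2Q/5$ pairs
have $N_{j,r}\le u_r$.

On that event, at least $(1-\frac14-\frac25)Q\ge Q/3$ pairs have
$N_{j,r}\in(u_r,u_{r+1}]$. For each of them, some query brought the sample count
of arm $j$ to exactly $N_{j,r}$. The intervals are disjoint, so these queries are
distinct and $B_\delta\ge Q/3$.

(b) Label the arms so that $\Delta_2=\Delta$. Let
$M=\lceil\min\{1/(4\Delta),1/(2\sqrt\delta)\}\rceil$. For $0\le t<M$, let $P^t$
be the point mass at the instance obtained by adding $2t\Delta\le1/2$ to every
mean of $\mu$. For $s<t$, the mixed instance of Lemma~\ref{lem:cut} has best arm
$2$ and smallest gap at least $\Delta$, so the lemma applies. Let $\mathcal S$
consist of the terminal strings with output $1$ and length at most $b$. For each
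seed they are prefix-free, so $|\mathcal S|\le2^b$. Hence
\[
2^b\ge\frac M2-\frac{M(M-1)}2\sqrt\delta\ge\frac M4 ,
\]
which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dvlb}]
Let $M=\lfloor1/(4\Delta_0)\rfloor\ge1/(8\Delta_0)$. For $0\le t<M$, let $P^t$ be
the product prior under which
\[
\mu_1\sim\mathrm{Unif}[(4t+2)\Delta_0,(4t+3)\Delta_0],\qquad
\mu_j\sim\mathrm{Unif}[4t\Delta_0,(4t+1)\Delta_0]\quad(j\ne1).
\]
Draw $J$ uniformly from $\{0,\dots,M-1\}$ and then $\mu$ from $P^J$. All gaps lie
in $[\Delta_0,3\Delta_0]$. It suffices to bound $\E[B_\delta]$ under this prior,
along any sequence $\delta\to0$ on which it is finite. Almost every $\mu$ then
has distinct coordinates and makes each algorithm in the sequence terminate
almost surely. Fix such a $\mu$ in Steps 1 and 2. Let $N_j$ be the number of
samples from arm $j$, and put
\[
L=\log\frac1\delta,\qquad w_j=\Delta_j^{-2},\qquad
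\hat w_j=\frac{\psi(N_1,N_j)}{2\sigma^2L}\quad(j\ne1).
\]

\emph{Step 1: the event $\mathcal A=\{\hat w\ge(1-\eps)w\}$ has
$\prob_\mu(\mathcal A)\to1$.} Fix $j\ne1$ and $A>0$. By \eqref{eq:psi},
\[
\min_{z\in[\mu_j,\mu_1]}\big(n_1(\mu_1-z)^2+n_j(\mu_j-z)^2\big)
=\psi(n_1,n_j)\Delta_j^2 .
\]
For each $z$ in a fine grid of $[\mu_j,\mu_1]$, choose an instance $\lambda$ with
distinct coordinates that agrees with $\mu$ outside $\{1,j\}$ and has
$\lambda_1<\lambda_j$, both close to $z$. By uniform continuity, we obtain a
finite set $\Gamma$ of instances, independent of $\delta$, in none of which arm
$1$ is best, such that
\begin{equation}\label{eq:net}
\min_{\lambda\in\Gamma}\sum_{i\in\{1,j\}}
\frac{n_i(\mu_i-\lambda_i)^2}{2\sigma^2}
\le\frac{\psi(n_1,n_j)\Delta_j^2}{2\sigma^2}+\frac\eps3
\qquad\text{for all }n_1,n_j\in[0,A].
\end{equation}
Let $S_i(n)$ be the sum of the first $n$ rewards of arm $i$ minus $n\mu_i$. At
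termination, the log-likelihood ratio of $\mu$ to $\lambda$ for all samples drawn
is
\[
\mathcal L_\lambda=\sum_{i\in\{1,j\}}
\Big(\frac{N_i(\mu_i-\lambda_i)^2}{2\sigma^2}
+\frac{(\mu_i-\lambda_i)S_i(N_i)}{\sigma^2}\Big).
\]
Let $E$ be the event that the output is $1$, $\tau_\delta\le AL$,
$\hat w_j<(1-\eps)w_j$, and $|S_i(N_i)|\le L^{2/3}$ for $i\in\{1,j\}$. Apply
\eqref{eq:net} with $n_i=N_i/L$. For large $L$, on $E$ some $\lambda\in\Gamma$
has $\mathcal L_\lambda\le(1-\eps/3)L$. Change of measure and soundness give
\[
\prob_\mu(E)\le|\Gamma|\,e^{(1-\eps/3)L}\,\delta\to0 .
\]
The output differs from $1$ with probability at most $\delta$. By Kolmogorov's
inequality, $\max_{n\le AL}|S_i(n)|\le L^{2/3}$ with probability tending to $1$.
By Markov's inequality,
$\limsup\prob_\mu(\tau_\delta>AL)\le2T^*(\mu)/A$. Hence
$\limsup\prob_\mu(\hat w_j<(1-\eps)w_j)\le2T^*(\mu)/A$. Letting $A\to\infty$ and
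taking a union over $j$ proves the claim.

On $\mathcal A$ every agent is queried. Fatou's lemma thus gives
$\liminf\E[B_\delta]\ge K$, the first of the two bounds.

\emph{Step 2: the transcript reveals the gaps.} The vector
$(N_i/(2\sigma^2L))_i$ is feasible for $\hat w$ in \eqref{eq:F}. On $\mathcal A$,
Lemma~\ref{lem:F} therefore gives
\[
\frac{\tau_\delta}{2\sigma^2L}\ge F(\hat w)
\ge(1-\eps)F(w)+\|\hat w-(1-\eps)w\|_1 .
\]
The left-hand side has expectation at most $(1+\eps+o(1))F(w)$. Using Step 1 and
$\|w\|_1\le F(w)\le4(K-1)/\Delta_0^2$, we get
\[
\limsup\E_\mu\big[\one_{\mathcal A}\|\hat w-w\|_1\big]\le3\eps F(w)
\le12\eps(K-1)/\Delta_0^2 .
\]
Clip $\hat w_j$ to $[(3\Delta_0)^{-2},\Delta_0^{-2}]$, and let $\hat\Delta_j$ be
the inverse square root of the result. This is a function of $\Pi$. On that
interval $x\mapsto x^{-1/2}$ is $\frac{27}2\Delta_0^3$-Lipschitz, and
$|\hat\Delta_j-\Delta_j|\le2\Delta_0$ always. So
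\[
\limsup\sum_{j\ne1}\E_\mu|\hat\Delta_j-\Delta_j|\le162\,\eps\Delta_0(K-1).
\]
Let $d_j=\E|\hat\Delta_j-\Delta_j|$, now averaged over the prior, and let
$\bar d$ be the average of $d_j$ over $j\ne1$. The errors are bounded, so the
reverse Fatou lemma gives $\bar d\le163\,\eps\Delta_0$ for all small $\delta$ in
the sequence.

\emph{Step 3: given $J$, the transcript reveals the means.} By
Lemma~\ref{lem:cut}, the means are independent given $(J,\Pi)$. Let $a_i$ be a
conditional median of $\mu_i$ given $(J,\Pi)$. By independence, $a_1$ remains a
conditional median of $\mu_1$ when $\mu_j$ is also given. A median minimizes the
mean absolute error, so
\[
\E|\mu_1-a_1|\le\E|\mu_1-(\mu_j+\hat\Delta_j)|=d_j\qquad\text{for every }j\ne1 .
\]
In the same way, $\E|\mu_j-a_j|\le\E|\mu_j-(\mu_1-\hat\Delta_j)|=d_j$. Thus
$\sum_{i=1}^K\E|\mu_i-a_i|\le K\bar d$.

A real random variable $X$ has differential entropy at most $\log_2(2e\E|X|)$
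bits. By concavity of the logarithm,
$h(\mu\mid J,\Pi)\le K\log_2(2e\bar d)$. Since $h(\mu\mid J)=K\log_2\Delta_0$,
\begin{equation}\label{eq:I1}
I(\mu;\Pi\mid J)\ge K\log_2\frac1{326\,e\,\eps}\ge K\log_2\frac1\eps-10K .
\end{equation}

\emph{Step 4: the transcript reveals $J$.} For $s<t$, arm $2$ is best when
$\mu_2$ is drawn as in $P^t$ and the other means as in $P^s$. Apply
Lemma~\ref{lem:cut} to the set of all terminal strings with output $1$, and divide
by $M$. The maximum-likelihood estimate of $J$ from $\Pi$ is then correct with
probability at least $1-\delta-M\sqrt\delta$. By Fano's inequality,
\begin{equation}\label{eq:I2}
I(J;\Pi)\ge\log_2M-o(1)\ge\log_2(1/\Delta_0)-3-o(1).
\end{equation}

For each seed the terminal strings are prefix-free. So $\E[B_\delta]$ is at least
the conditional entropy of $\pi$ given the seed. The seed is independent of
$(J,\mu)$, and therefore
\[
\E[B_\delta]\ge I(J,\mu;\Pi)=I(J;\Pi)+I(\mu;\Pi\mid J).
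\]
Adding \eqref{eq:I1} and \eqref{eq:I2}, and using $10K+3\le12K$, completes the
proof.
\end{proof}

\end{document}
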